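\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\numberwithin{equation}{section}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\X}{\mathbf{x}}

\title{A Sharp Spectral Gap Barrier for Dissipative Damping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With unrestricted symmetric damping, $n$ coupled linear oscillators can be made to decay at the geometric mean of their natural frequencies $\omega_1\le\dots\le\omega_n$, whereas proportional damping achieves only $\omega_1$. We ask how much of this gain survives when the damping matrix must be positive semidefinite. For every $g>1$ we compute the supremum of the decay rate, in units of $\omega_1$, over systems of all sizes with $\omega_2/\omega_1=g$. It is infinite for $g<e^{\pi/2}$, equals $e^{\pi/2}$ at $g=e^{\pi/2}$, and then decreases to $\sqrt3$ along an explicit piecewise algebraic curve. For $g\ge3+\sqrt8$ we obtain the best dissipative rate of each individual system in closed form; it does not depend on $\omega_3,\dots,\omega_n$. The same threshold $e^{\pi/2}$ governs a gap above the first $k$ frequencies, measured from their geometric mean. We also prove a sharp bound, independent of $n$, on how negative the damping must be to overcome the barrier.
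\end{abstract}

\noindent\textbf{Key words.} Optimal damping, spectral abscissa, quadratic eigenvalue problem, Herglotz functions

\noindent\textbf{MSC codes.} 15A18, 15A22, 70J25

\section{Introduction}

A single oscillator $\ddot x+2c\dot x+\omega^2x=0$ decays fastest when $c=\omega$, and its decay rate is then $\omega$. Now take two oscillators, with frequencies $1$ and $100$. Damped separately, they decay at rate $1$ at best. Coupled through a suitable symmetric damping matrix, they decay at rate $10$ \cite{AGZ2,AGZ}. That matrix is indefinite, so the device which realizes it must at times supply energy. One might hope to avoid this by letting further stiff modes take part in the damping. We will see that they are of no use. With any number of additional frequencies above $100$, the best rate available without an energy source is $1.7327\ldots$

The general system is
\begin{equation}\label{eq:system}
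M\ddot\X+2C\dot\X+K\X=0,\qquad \X\in\mathbb R^n,
\end{equation}
where $M$, $C$, $K$ are real symmetric and $M$, $K$ are positive definite. We list the natural frequencies in increasing order, $\omega_1\le\dots\le\omega_n$, and put
\[
G_k=(\omega_1\cdots\omega_k)^{1/k}.
\]
If $\lambda_1,\dots,\lambda_{2n}$ are the characteristic exponents, the \emph{decay rate} is $\delta(C)=-\max_j\Re\lambda_j$. The energy of every solution is nonincreasing exactly when $C\succeq0$. We call such damping \emph{dissipative} and write
\[
\delta_+=\sup_{C\succeq0}\delta(C).
\]
Every network of passive dashpots is dissipative.

The maximization of $\delta(C)$ was studied by Freitas and Lancaster \cite{FL}. Arnold, Gendelman and Zharnitsky \cite{AGZ} showed by means of the Weyl--Horn theorem that the maximum over all symmetric $C$ is $G_n$, to be compared with $\omega_1$ for proportional (Rayleigh) damping. For $n=2$ their optimal matrix is positive definite precisely when $\omega_2/\omega_1<3+\sqrt8$; see also \cite{AGZ2}. They give a restriction of this kind for one family with $n=3$, and they leave the constrained optimization problem open. On the other hand, dissipative damping can be very effective. Castro and Cox \cite{CC} obtained arbitrarily large decay rates for a string, where $\omega_2/\omega_1=2$. These facts suggest the following question.

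\begin{problem}
For $g>1$, find the largest gain of dissipative damping over proportional damping,
\[
\Gamma(g)=\sup\{\delta_+/\omega_1:\ n\ge2,\ \omega_2/\omega_1=g\}.
\]
\end{problem}

Our main result, Theorem~\ref{th:main}, is that
\begin{equation}\label{eq:main}
\Gamma(g)=
\begin{cases}
\infty, & 1<g<e^{\pi/2},\\[2pt]
g\,W^{-1}(1/g), & g\ge e^{\pi/2},
\end{cases}
\end{equation}
where $W$ is the elementary function defined in \eqref{eq:W}. At $g=e^{\pi/2}\approx4.81$ the gain drops from infinity to $e^{\pi/2}$, and it then decreases continuously to $\sqrt3$. If $\omega_2/\omega_1\ge3+\sqrt8$, every system attains the supremum:
\begin{equation}\label{eq:closed}
\delta_+^2=\frac{\omega_1^2+\omega_2^2-\sqrt{(\omega_1^2+\omega_2^2)^2-36\,\omega_1^2\omega_2^2}}{6},
\end{equation}
for all $n\ge2$ and all values of the higher frequencies.

Section~\ref{sec:prelim} fixes the notation and describes $W$. Section~\ref{sec:method} contains the upper bounds, including those for a gap above $k$ frequencies and for indefinite damping. Section~\ref{sec:examples} constructs systems showing that these bounds are sharp, and completes the proof of \eqref{eq:main} and \eqref{eq:closed}. In Section~\ref{sec:applications} we apply the results to beams.

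\section{Preliminaries}\label{sec:prelim}

A linear change of coordinates makes $M=I$ and preserves the condition $C\succeq0$. We assume $M=I$ from now on, and set
\[
Q(s)=s^2I+2sC+K,\qquad P(s)=\det Q(s).
\]
The characteristic exponents are the roots of $P$. Since $Q(0)\succ0$, the matrix $Q(s)$ is positive definite on any real interval that contains $0$ and no root of $P$. Rescaling time multiplies $C$, the frequencies and the exponents by a common factor. We will often use the identity
\begin{equation}\label{eq:pencil}
s^{-1}Q(s)=uI+2C-s^{-1}B,\qquad u=s+s^{-1},\quad B=I-K.
\end{equation}

\subsection{The extremal curve}

For $t>0$ let
\[
\psi(t)=\frac\pi4-\arctan t=\arctan\frac{1-t}{1+t}=\int_t^1\frac{dx}{1+x^2}.
\]
Note that $\psi(1/t)=-\psi(t)$. The points $t_p=\tan\bigl(\frac\pi4-\frac\pi{4p}\bigr)$, $p=1,2,\dots$, increase from $0$ to $1$. Given $t\in(0,1)$, let $p=p(t)\ge2$ be the integer with $t_{p-1}<t\le t_p$. Equivalently, $(2p-2)\psi(t)<\pi/2\le2p\,\psi(t)$. There is then a unique $R=R(t)\in[t,1/t)$ such that
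\begin{equation}\label{eq:R}
(2p-1)\psi(t)+\psi(R)=\frac\pi2 .
\end{equation}
Explicitly, $R=\tan\bigl((p-1)\frac\pi2-(2p-1)\arctan t\bigr)$, which is a rational function of $t$ for fixed $p$. Define
\begin{equation}\label{eq:W}
W(t)=\sqrt{t^{2p-1}R}\quad(0<t<1),\qquad W(1)=e^{-\pi/2}.
\end{equation}
On the first piece, which will correspond to two degrees of freedom,
\begin{equation}\label{eq:first}
R=\frac{1-3t^2}{t(3-t^2)},\qquad W(t)^2=\frac{t^2(1-3t^2)}{3-t^2},\qquad 0<t\le\sqrt2-1 .
\end{equation}

\begin{lemma}\label{lem:W}
The function $W$ is an increasing homeomorphism of $(0,1]$ onto $(0,e^{-\pi/2}]$. The quotient $t/W(t)$ increases from $\sqrt3$ to $e^{\pi/2}$.
\end{lemma}

\begin{proof}
For $p\ge2$ we have $R(t_p)=t_p$, and $R(t)\to1/t_p$ as $t\downarrow t_p$. Hence $W$ is continuous at $t_p$, with $W(t_p)=t_p^{\,p}$. These values tend to $e^{-\pi/2}$. Inside a piece, put $m=2p-1$ and differentiate \eqref{eq:R} to get
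\[
\frac{tW'(t)}{W(t)}=\frac m2(1-q),\qquad q=\frac{R+1/R}{t+1/t}<1 .
\]
Thus $W$ is strictly increasing. The quotient $t/W$ is increasing provided $q>1-2/m$. For $m=3$, formula \eqref{eq:first} gives
\[
q=\frac{(1+t^2)^2}{(3-t^2)(1-3t^2)}>\frac13 .
\]
For $m\ge5$ we have $q\ge 2t/(1+t^2)=\cos2\psi(t)>\cos\frac\pi{m-1}>1-\frac2m$. The limits at $t=0$ follow from \eqref{eq:first}.
\end{proof}

\section{Eigenvalues of positive type}\label{sec:method}

Estimates that involve all $2n$ exponents deteriorate as $n$ grows. To avoid this, we isolate $k$ eigenvalues of the linear pencil behind \eqref{eq:pencil}, one for each slow mode. They are singled out by their sign type, a standard notion of indefinite linear algebra \cite{GLR}.

\begin{lemma}\label{lem:type}
Let $\omega_k<1<\omega_{k+1}$, $0<r\le1$ and $0<\alpha\le\pi/2$. Suppose that $C\succeq-(\cos\alpha)I$ and that $P$ has no root in $(-r,0]$. For $u$ in
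\[
\mathcal D=\mathbb C\setminus[-r-1/r,\;2\cos\alpha]
\]
consider the eigenvalue problem $(uI+2C)x=zBx$. Then the form $x^*Bx$ is definite on each eigenspace. Counted with algebraic multiplicity, there are exactly $k$ eigenvalues $z_1(u),\dots,z_k(u)$ for which it is positive. Their symmetric polynomials are analytic in $\mathcal D$, and, up to order, $z_j(u)/u\to(1-\omega_j^2)^{-1}$ as $u\to\infty$.
\end{lemma}

\begin{proof}
A unit eigenvector satisfies $u+2x^*Cx=z\,x^*Bx$. Suppose that $x^*Bx=0$. Then $u=-2x^*Cx$ is real and at most $2\cos\alpha$, so $u<-r-1/r$. Write $u=s+1/s$ with $s\in(-r,0)$. By \eqref{eq:pencil}, $x^*Q(s)x=0$, which contradicts $Q(s)\succ0$. So the form vanishes on no eigenvector, and it is therefore definite on each eigenspace. We call its sign the type of the eigenvalue.

If $u'\to u$ and eigenvalues $z'$ at $u'$ tend to $z$, their unit eigenvectors accumulate at eigenvectors for $z$. Hence all eigenvalues close to $z$ have the type of $z$. Locally in $u$, the eigenvalues of positive type are thus the eigenvalues of $B^{-1}(uI+2C)$ inside a fixed contour. It follows that their number is constant on the connected set $\mathcal D$ and that their symmetric polynomials are analytic.

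The same argument applies to $B^{-1}(I+2C/u)$ at $1/u=0$. There the eigenvalues of positive type are the $k$ positive eigenvalues of $B^{-1}$.
\end{proof}

Using a unit eigenvector $x$, we can write each eigenvalue of positive type as
\begin{equation}\label{eq:rayleigh}
z_j=\frac{u+2c}{1-\kappa},\qquad c=x^*Cx,\quad \kappa=x^*Kx\in(0,1).
\end{equation}
The numbers $c$ and $\kappa$ depend on $j$ and $u$.

\subsection{A gap above $k$ frequencies}

\begin{theorem}\label{th:gap}
Let $1\le k<n$, $\omega_k<\rho\le\omega_{k+1}$ and $0<\alpha\le\pi/2$. If $\delta(C)\ge\rho$ and $C\succeq-(\rho\cos\alpha)I$, then
\begin{equation}\label{eq:gap}
\log\frac{\rho}{G_k}\le(\pi-\alpha)\cot\frac\alpha2 .
\end{equation}
In particular, $\rho\le e^{\pi/2}G_k$ if $C\succeq0$.
\end{theorem}

\begin{proof}
We may assume $\rho<\omega_{k+1}$. Otherwise decrease $\rho$ slightly, keeping $\rho\cos\alpha$ fixed, and pass to the limit. Rescale so that $\rho=1$. Then $Q(s)\succ0$ for all real $s>-1$, and Lemma~\ref{lem:type} applies with $r=1$. For $0<|s|<1$ define
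\begin{equation}\label{eq:theta}
\theta(s)=\prod_{j=1}^k\frac{z_j(s+1/s)-1/s}{z_j(s+1/s)-s}.
\end{equation}
By \eqref{eq:rayleigh}, each factor equals $(s^2+2cs+\kappa)/(\kappa s^2+2cs+1)$. A direct computation gives
\[
|\kappa s^2+2cs+1|^2-|s^2+2cs+\kappa|^2
=(1-\kappa)(1-|s|^2)\bigl[(1+\kappa)(1+|s|^2)+4c\Re s\bigr].
\]
Since $Q(\pm1)\succeq0$, we have $2|c|\le1+\kappa$, so the right-hand side is positive. Therefore $\theta$ is analytic and $|\theta|<1$. Its singularity at the origin is removable, and $\theta(0)=\omega_1^2\cdots\omega_k^2$ by Lemma~\ref{lem:type}. It has no zeros in the disc, because $z_j=1/s$ would make $Q(s)$ singular. Hence $h=-\log\theta$ is analytic in the disc and real on $(-1,1)$, with
\[
\Re h>0,\qquad h(0)=2k\log(1/G_k).
\]

Now let $s=e^{i\varphi}$ with $|\varphi|<\alpha$. Then $u=2\cos\varphi\in\mathcal D$, and all $z_j$ are real and positive by \eqref{eq:rayleigh}. At $\varphi=0$ they exceed $1$, since $Q(1)\succ0$. So $\theta$ continues analytically across this arc and has modulus one on it. Moreover,
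\begin{equation}\label{eq:phase}
-\Im h(e^{i\varphi})=2\sum_{j=1}^k\arg(z_j-e^{-i\varphi})\le2k(\pi-\varphi),\qquad0<\varphi<\alpha .
\end{equation}

The Herglotz measure of $h$ is invariant under conjugation and gives no mass to the arc. Thus there is a positive measure $\mu$ of total mass $h(0)$ such that
\[
h(s)=\int_{[\alpha,\pi]}\frac{1-s^2}{1-2s\cos\chi+s^2}\,d\mu(\chi).
\]
It follows that
\[
-\Im h(e^{i\varphi})=\int_{[\alpha,\pi]}\frac{\sin\varphi}{\cos\varphi-\cos\chi}\,d\mu(\chi)\ge h(0)\tan\frac\varphi2 .
\]
Combine this with \eqref{eq:phase} and let $\varphi\uparrow\alpha$.
\end{proof}

\begin{corollary}\label{cor:barrier}
If $\omega_{k+1}\ge e^{\pi/2}G_k$ for some $1\le k<n$, then $\delta_+\le e^{\pi/2}G_k$.
\end{corollary}

\begin{proof}
Suppose that $C\succeq0$ and $\delta(C)>e^{\pi/2}G_k$. Lowering $\omega_1$ slightly preserves this inequality and makes the hypothesis strict. Choose $\rho$ with $e^{\pi/2}G_k<\rho<\min(\delta(C),\omega_{k+1})$, and let $j$ be the number of frequencies below $\rho$. Then $1\le j\le k$, and Theorem~\ref{th:gap} gives $\rho\le e^{\pi/2}G_j\le e^{\pi/2}G_k$, a contradiction.
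\end{proof}

\subsection{One slow mode}

For $k=1$ we now allow exponents inside the unit disc. The function $\theta$ then has zeros and poles, and the exact bound depends on the order in which they occur.

\begin{proposition}\label{prop:one}
Let $C\succeq0$, $\omega_1<1\le\omega_2$ and $0<r<1$. If $P$ has no root in the disc $|s|\le r$, then $\omega_1\ge W(r)$.
\end{proposition}

\begin{proof}
The condition on the roots is stable under small changes of $K$, so we may assume $\omega_2>1$. Choose $r_1\in(r,1)$ such that $P$ has no root in $|s|<r_1$. Put $\beta=1-\omega_1^2$ and $\Xi=r_1+1/r_1$.

\medskip\noindent\emph{Step 1: reduction to a rational function.}
Apply Lemma~\ref{lem:type} with $r_1$ and $\alpha=\pi/2$, and let $f(u)=\beta z_1(u)$. This function is analytic off $[-\Xi,0]$, and $f(u)/u\to1$ at infinity. By \eqref{eq:rayleigh}, $\Im f$ has the sign of $\Im u$, and $f(u)>0$ for $u>0$. The Nevanlinna representation gives
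\[
f(u)=u+b-\int_{[0,\Xi]}\frac{d\sigma(\xi)}{u+\xi}
\]
with $b$ real and $\sigma\ge0$. Letting $u\downarrow0$, we find $\int\xi^{-1}d\sigma\le b$. Hence
\begin{equation}\label{eq:f}
f(u)=u+b_0+\int_{(0,\Xi]}\frac{u}{u+\xi}\,d\tau(\xi),
\end{equation}
where $b_0\ge0$ and $d\tau=\xi^{-1}d\sigma$ is a finite positive measure. The function
\[
sf(s+1/s)-\beta=s^2+\omega_1^2+b_0s+\int\frac{s(1+s^2)}{1+\xi s+s^2}\,d\tau(\xi)
\]
has no zero in $|s|\le r$. Indeed, it equals $\omega_1^2$ at the origin, and at any other zero we would have $z_1=1/s$ and $P(s)=0$.

The last integrand is continuous on $\{|s|\le r\}\times[0,\Xi]$. We can therefore replace $\tau$ by a measure with finitely many atoms $\xi_1,\dots,\xi_d>0$ without creating a zero in this disc. From now on $f$ denotes the resulting rational function of the form \eqref{eq:f}. Let
\[
F(s)=\bigl(sf(s+1/s)-\beta\bigr)\prod_{i=1}^d(1+\xi_is+s^2).
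\]
This is a real monic polynomial of degree $2d+2$, with $F(0)=\omega_1^2$. It does not vanish at the zeros of the last product. So each of its roots $\lambda$ satisfies
\[
f(\lambda+1/\lambda)=\beta/\lambda,\qquad|\lambda|>r.
\]
Comparing the signs of the imaginary parts shows that nonreal roots have $|\lambda|<1$. Also $\Re\lambda\le0$, since for $\Re s>0$ the sum
\begin{equation}\label{eq:PR}
f(u)-\frac\beta s=s+\frac{\omega_1^2}{s}+b_0+\int\frac{u}{u+\xi}\,d\tau(\xi)
\end{equation}
has positive real part.

\medskip\noindent\emph{Step 2: a phase constraint.}
Let $s=e^{i\varphi}$ with $0\le\varphi<\pi/2$. Then $s^{-d-1}F(s)$ is a positive multiple of \eqref{eq:PR}. Its argument, continued from the value $0$ at $\varphi=0$, thus stays below $\pi/2$. We split this argument among the roots and let $\varphi\uparrow\pi/2$.

A real root $-t$ contributes
\begin{equation}\label{eq:realroot}
\arg\bigl(s^{-1/2}(s+t)\bigr)=\arctan\Bigl(\frac{1-t}{1+t}\tan\frac\varphi2\Bigr),
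\end{equation}
which tends to $\psi(t)$. A conjugate pair with modulus $t<1$ and real part $-a$, where $0\le a<t$, contributes the argument of $(1+t^2)\cos\varphi+2a+i(1-t^2)\sin\varphi$. This tends to
\[
\arg\bigl(2a+i(1-t^2)\bigr)\ge\arg\bigl(2t+i(1-t^2)\bigr)=2\psi(t).
\]
Consequently $\sum_\lambda\psi(|\lambda|)\le\pi/2$. We also have $\prod_\lambda|\lambda|=\omega_1^2$. In terms of the counting function
\[
\nu(t)=\#\{\lambda:|\lambda|<t\}-\#\{\lambda:|\lambda|>1/t\},\qquad0<t<1,
\]
these two relations read
\begin{equation}\label{eq:moments}
\int_0^1\frac{\nu(t)\,dt}{1+t^2}\le\frac\pi2,\qquad
\int_0^1\frac{\nu(t)\,dt}{t}=-2\log\omega_1 .
\end{equation}
Below we ignore the values of step functions at their jumps.

\medskip\noindent\emph{Step 3: a parity constraint.}
The number $\nu(t)$ counts the zeros minus the poles in $|s|<t$ of
\[
\theta(s)=\prod_\lambda\frac{s-\lambda}{1-\lambda s}
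=\frac{F(s)}{s^{2d+2}F(1/s)}
=1+\frac{\beta(s-1/s)}{f(s+1/s)-\beta s}.
\]
By Step 1, all poles in the unit disc lie in $(-1,0)$, and the zeros there are negative or come in conjugate pairs. Since $\theta(0)>0$, the sign of $\theta(-t)$ is $(-1)^{\nu(t)}$.

On $(-1,0)$ the numerator of the last fraction is positive. Wherever its denominator is finite, that denominator has derivative $f'(u)(1-s^{-2})-\beta<0$. Hence each pole in $(-1,0)$ is simple, and $\theta$ is negative immediately to the right of it. This means that, as $t$ grows, $\nu$ can decrease only by one and only from an odd value. It follows that
\begin{equation}\label{eq:parity}
\lfloor\nu/2\rfloor\text{ is nondecreasing,}\qquad \nu=0\text{ on }(0,r).
\end{equation}
For the second assertion, note that there are no zeros in $|s|\le r$, and that a pole cannot occur while $\nu=0$.

\medskip\noindent\emph{Step 4: comparison.}
Let $m=2p(r)-1$ and $R=R(r)$, and let $\nu_*$ be the counting function of the polynomial $(s+r)^m(s+R)$. It vanishes on $(0,r)$, while on $(r,1)$
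\[
\nu_*(t)=m+\mathbf 1_{\{t>R\}}-\mathbf 1_{\{t>1/R\}} .
\]
By \eqref{eq:R} and \eqref{eq:W}, the two integrals in \eqref{eq:moments}, computed for $\nu_*$, equal $\pi/2$ and $-2\log W(r)$.

Since $m$ is odd, \eqref{eq:parity} yields points $r\le t_-\le t_+\le1$ such that
\[
\nu\le m-2\text{ on }(r,t_-),\qquad
\nu\in\{m-1,m\}\text{ on }(t_-,t_+),\qquad
\nu\ge m+1\text{ on }(t_+,1).
\]
If $R\le1$, put $t_0=t_+$. If $R>1$, let $t_0$ be the point of $[t_-,t_+]$ nearest to $1/R$. In both cases $\nu\le\nu_*$ to the left of $t_0$ and $\nu\ge\nu_*$ to the right of it. The function $t+1/t$ decreases on $(0,1)$, so
\[
2\log\frac{W(r)}{\omega_1}
=\int_0^1\Bigl(t+\frac1t\Bigr)\frac{\nu-\nu_*}{1+t^2}\,dt
\le\Bigl(t_0+\frac1{t_0}\Bigr)\int_0^1\frac{\nu-\nu_*}{1+t^2}\,dt\le0 .
\qedhere
\]
\end{proof}

\section{Examples}\label{sec:examples}

Our examples start from the factorization used in \cite{AGZ}. A real invertible matrix $A$ defines a system by
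\begin{equation}\label{eq:factor}
K=A^TA,\qquad 2C=A+A^T,\qquad Q(s)=(sI+A^T)(sI+A).
\end{equation}
Its frequencies are the singular values of $A$, and $P(s)=\det(sI+A)^2$.

We need one case of the Weyl--Horn theorem \cite{Horn}; see \cite{LM} for the real triangular version. If $\mu_1,\dots,\mu_p\in(0,1]$, there is a real upper triangular matrix with this diagonal and with singular values $\mu_1\cdots\mu_p,\,1,\dots,1$.

\subsection{One slow mode and equal fast modes}

\begin{lemma}\label{lem:model}
Let $p\ge2$, $0<r<1$ and $r\le R\le1/r$. There is a system with the $p$ frequencies $\sqrt{r^{2p-1}R},\,1,\dots,1$ and with
\[
P(s)=(s+r)^{2p-1}(s+R)
\]
which has the following property. Put
\[
\Psi(\varphi)=(2p-1)\arctan\Bigl(\frac{1-r}{1+r}\tan\frac\varphi2\Bigr)+\arctan\Bigl(\frac{1-R}{1+R}\tan\frac\varphi2\Bigr).
\]
If $0<\alpha\le\pi/2$ and $\Psi(\alpha)\le\pi-\alpha$, then $C\succeq-(\cos\alpha)I$, and a strict inequality gives $C\succ-(\cos\alpha)I$. When $R=r$, the system has the form \eqref{eq:factor} with $A$ upper triangular.
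\end{lemma}

\begin{proof}
Let $\mu=\sqrt{rR}\le1$. Take $A$ as above, with diagonal $r,\dots,r,\mu$, and a real unit vector $v$ with $A^Tv=\mu v$. Set
\[
K=A^TA,\qquad2C=A+A^T+\gamma vv^T,\qquad\gamma=r+R-2\mu .
\]
The determinant formula for a rank-one perturbation gives
\[
P(s)=\det(sI+A)^2\Bigl(1+\frac{\gamma s}{(s+\mu)^2}\Bigr)=(s+r)^{2p-1}(s+R).
\]

Here $B\succeq0$ has rank one. By \eqref{eq:pencil}, $s^{-p}P(s)=\det(uI+2C)-s^{-1}D(u)$ for a real polynomial $D$. For $s=e^{i\varphi}$, multiply this by $s$ and take imaginary parts. In view of \eqref{eq:realroot},
\begin{equation}\label{eq:sine}
\sin\varphi\,\det\bigl((2\cos\varphi)I+2C\bigr)=|P(e^{i\varphi})|\sin\bigl(\varphi+\Psi(\varphi)\bigr).
\end{equation}
Put $a=(1-r)/(1+r)$, so that $|1-R|/(1+R)\le a<1$. On $[0,\pi/2]$ the derivative of $\Psi$ with respect to $\tan(\varphi/2)$ is at least $(2p-1)a/2-a>0$. Hence the right-hand side of \eqref{eq:sine} is positive for $0<\varphi<\alpha$, and also for $\varphi=\alpha$ in the strict case. At $\varphi=0$ the matrix $2I+2C=Q(1)+B$ is positive definite. The conclusion follows by continuity.
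\end{proof}

\begin{proposition}\label{prop:sharp}
For each $k$ and $\alpha$, the constant in \eqref{eq:gap} is the best one valid for all $n$.
\end{proposition}

\begin{proof}
Let $0<\ell<(\pi-\alpha)\cot(\alpha/2)$, and apply Lemma~\ref{lem:model} with $r=R=e^{-\ell/(p-1)}$. The decay rate is $\rho=r$, and the only frequency below it is $r^p=e^{-\ell}\rho$. As $p\to\infty$,
\[
\Psi(\alpha)\to\ell\tan\frac\alpha2<\pi-\alpha .
\]
If $\alpha=\pi/2$, the lemma gives $C\succ0$ for large $p$. If $\alpha<\pi/2$, the limiting inequality also holds for a fixed $\alpha'$ slightly larger than $\alpha$. Since $\rho\to1$, we get $C\succ-(\cos\alpha')I\succeq-(\rho\cos\alpha)I$ for large $p$. Now take the direct sum of $k$ copies.
\end{proof}

\subsection{Below the threshold}

We next show that a gap smaller than $e^{\pi/2}$ imposes no bound at all. The tool is the known fact that a nilpotent matrix of norm one can be almost symmetric; see Kahan \cite{Kahan}. The truncated Hilbert matrix used below is the classical example.

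\begin{lemma}\label{lem:kahan}
Let $0<g<L$ and $\varepsilon>0$. There is a real upper triangular matrix $T$ with all diagonal entries equal to $L$, least singular value $g$ and norm at most $2L$, whose polar decomposition $T=U|T|$ satisfies $\|U-I\|\le\varepsilon$.
\end{lemma}

\begin{proof}
Let $N$ be the $d\times d$ matrix with $N_{ij}=1/(j-i)$ for $j>i$ and zeros elsewhere. The Toeplitz matrix $N-N^T$ has symbol $i(\pi-x)$ on $(0,2\pi)$, so its norm is at most $\pi$. Testing on the constant vector gives $\|N\|\ge\log d-1$. Hence $\eta=\pi L/(2\|N\|)$ tends to zero as $d\to\infty$.

For $0\le y\le1$ let $T_y=L(I-yN/\|N\|)$, and let $S_y$ be its symmetric part. Then $S_y\succeq0$ and $\|T_y-S_y\|\le\eta$. The symmetric part of $N$ has nonnegative entries, so its largest eigenvalue equals its norm, which is at least $\|N\|-\pi/2$. Therefore $S_1$ has an eigenvalue at most $\eta$, and the least singular value of $T_1$ is at most $2\eta$. That of $T_0$ is $L$. For large $d$ we can thus choose $y$ so that $T=T_y$ has least singular value $g$.

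We have $\|T^TT-S_y^2\|\le4L\eta$. The inequality $\|X^{1/2}-Y^{1/2}\|\le\|X-Y\|^{1/2}$ for $X,Y\succeq0$ then gives $\||T|-S_y\|\le2\sqrt{L\eta}$. Finally,
\[
\|U-I\|\le g^{-1}\bigl\|T-|T|\bigr\|\le g^{-1}\bigl(\eta+2\sqrt{L\eta}\bigr)\longrightarrow0 .\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:unbounded}
Let $k\ge1$, $1<g<e^{\pi/2}$ and $L>g$. There is a system, of some size $n$, with
\[
\omega_1=\dots=\omega_k=1,\qquad\omega_{k+1}=g,\qquad C\succ0,\qquad P(s)=(s+L)^{2n}.
\]
\end{proposition}

\begin{proof}
Take one copy of the system in the proof of Proposition~\ref{prop:sharp}, with $\alpha=\pi/2$ and $\ell=\log g$, and rescale so that its lowest frequency is $1$. It is given by a $p\times p$ matrix $A_0=gI+N_0$ with $N_0$ strictly upper triangular and $A_0+A_0^T\succ0$. One singular value of $A_0$ is $1$, and the others exceed $g$.

Let $T$ be as in Lemma~\ref{lem:kahan}, and let $v$ be a real unit vector with $|T|v=gv$. The matrix
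\[
H=I_p\otimes|T|+N_0\otimes vv^T
\]
acts as $A_0$ on $\mathbb R^p\otimes v$. On the orthogonal complement it acts as a symmetric matrix with spectrum in $[g,2L]$. So $H$ has one singular value equal to $1$, and the others are at least $g$. Moreover, $\|H\|$ is bounded above and $H+H^T$ is bounded below by positive constants independent of $\varepsilon$. Put
\[
A_1=(I_p\otimes U)H=I_p\otimes T+N_0\otimes(Uvv^T).
\]
This matrix has the same singular values as $H$. It is block upper triangular with diagonal blocks $T$, so its only eigenvalue is $L$. Since $\|A_1-H\|\le\varepsilon\|H\|$ and $\|T-|T|\|\le2L\varepsilon$, both $A_1$ and $T$ have positive definite symmetric parts when $\varepsilon$ is small. Now use \eqref{eq:factor}, with $A$ the direct sum of $T$ and $k$ copies of $A_1$.
\end{proof}

In particular, the constant $e^{\pi/2}$ in the hypothesis of Corollary~\ref{cor:barrier} cannot be lowered for any $k$.

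\subsection{The optimal gain}

The bounds and the examples together give the result announced in the Introduction.

\begin{theorem}\label{th:main}
Formula \eqref{eq:main} holds. On $[e^{\pi/2},\infty)$ the function $\Gamma$ is continuous and decreases from $e^{\pi/2}$ to the limit $\sqrt3$.

More precisely, let $g=\omega_2/\omega_1>e^{\pi/2}$, $t=W^{-1}(1/g)$ and $p=p(t)$. Then $\delta(C)\le t\,\omega_2$ for every $C\succeq0$. If $n\ge p$ and $\omega_2=\dots=\omega_p$, equality holds for some $C\succeq0$.
\end{theorem}

\begin{proof}
For $g<e^{\pi/2}$, use Proposition~\ref{prop:unbounded} with $k=1$ and let $L\to\infty$.

Let $g>e^{\pi/2}$, and rescale so that $\omega_2=1$ and $\omega_1=W(t)$. Suppose that $C\succeq0$ and $\delta(C)>t$. Choose $r$ with $t<r<\min(1,\delta(C))$. Proposition~\ref{prop:one} and Lemma~\ref{lem:W} give $\omega_1\ge W(r)>W(t)$, a contradiction.

For equality, apply Lemma~\ref{lem:model} to the first $p$ modes with $r=t$ and $R=R(t)$. By \eqref{eq:R}, $\Psi(\pi/2)=\pi/2$, so this damping is positive semidefinite. Its rate is $t$. Damp each remaining mode critically; these modes decay at rates $\omega_j\ge1$.

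For $g=e^{\pi/2}$, Corollary~\ref{cor:barrier} gives $\Gamma(g)\le e^{\pi/2}$. Conversely, apply Lemma~\ref{lem:model} with any $p\ge2$ and $r=R=e^{-\pi/(2p)}$. Then $\omega_1=e^{-\pi/2}$, $\omega_2=1$, and
\[
\Psi(\pi/2)=2p\,\psi(r)<p\log(1/r)=\pi/2 .
\]
So $C\succ0$, and the rate $r$ tends to $1$ as $p\to\infty$.

The continuity, monotonicity and limit of $\Gamma$ follow from Lemma~\ref{lem:W}, since $\Gamma(1/W(t))=t/W(t)$.
\end{proof}

The pieces of the curve meet at the points $g_p=t_p^{-p}$, where $\Gamma(g_p)=t_p^{1-p}$:
\[
\begin{array}{c|ccccc}
p&2&3&4&10&\infty\\ \hline
g_p&3+\sqrt8&3\sqrt3&5.017&4.842&e^{\pi/2}\\
\Gamma(g_p)&1+\sqrt2&3&3.352&4.135&e^{\pi/2}
\end{array}
\]
Thus the threshold found in \cite{AGZ2,AGZ} for two degrees of freedom is the first term of a sequence decreasing to $e^{\pi/2}$.

\begin{corollary}\label{cor:closed}
If $n\ge2$ and $\omega_2/\omega_1\ge3+\sqrt8$, then $\delta_+$ is attained and is given by \eqref{eq:closed}.
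\end{corollary}

\begin{proof}
Here $p=2$, so the condition for equality in Theorem~\ref{th:main} holds automatically and $\delta_+=t\omega_2$. By \eqref{eq:first},
\[
3\delta_+^4-(\omega_1^2+\omega_2^2)\delta_+^2+3\omega_1^2\omega_2^2=0 .
\]
The inequality $t\le R$ gives $t^2\le W(t)$, that is, $\delta_+^2\le\omega_1\omega_2$. Hence $\delta_+^2$ is the smaller root.
\end{proof}

\section{Mechanical applications}\label{sec:applications}

In both examples we keep the first $n$ modes of a uniform Euler--Bernoulli beam. The frequencies grow like $j^2$, so the unconstrained optimum $G_n$ is of order $n^2\omega_1$.

\subsection{Cantilever beam}

The frequencies are proportional to the squares of the positive roots of $\cos x\cosh x=-1$. The first two roots are approximately $1.8751$ and $4.6941$, so $\omega_2/\omega_1\approx6.267>3+\sqrt8$. Corollary~\ref{cor:closed} gives
\[
\delta_+\approx2.08\,\omega_1\qquad\text{for every }n\ge2 .
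\]
To attain this rate it suffices to couple the two lowest modes and damp all the others separately.

\subsection{Simply supported beam}

Here $\omega_j=j^2\omega_1$. The first gap, $g=4$, is below the threshold. However, $G_3=36^{1/3}\omega_1$, and $e^{\pi/2}G_3\approx15.88\,\omega_1$ is less than $\omega_4=16\,\omega_1$. By Corollary~\ref{cor:barrier},
\[
\delta_+<15.9\,\omega_1\qquad\text{for every }n\ge4 .
\]

\section{Discussion and open problems}

For $\omega_2/\omega_1<3+\sqrt8$ we have found the supremum of $\delta_+$ over the higher frequencies, and not its value for each system. A formula for $\delta_+$ in terms of the whole spectrum remains open.

For $k\ge2$ we have located the threshold but not the curve beyond it. Lemma~\ref{lem:type} is available for all $k$, whereas the reduction and the parity argument in Proposition~\ref{prop:one} rely on there being a single eigenvalue of positive type.

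The systems of Proposition~\ref{prop:unbounded} are very large, because $\|N\|$ in Lemma~\ref{lem:kahan} grows only logarithmically with the size. It would be useful to know how many degrees of freedom a prescribed gain requires when $g$ is just below $e^{\pi/2}$.

Finally, all our upper bounds apply to the passive matrices of \cite{AGZ}, which have nonpositive off-diagonal entries and positive row sums in physical coordinates. The extremal matrices constructed here need not have this form. How much is lost by insisting on it will depend on the mode shapes as well as on the frequencies.

\end{document}
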